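# Unweighted Symmetric Graphical One-Sided Markets with Uniform Valuation Always Have 5-Stable, but Not Always 6-Stable, Allocations

Claude

*Autonomous unpublished manuscript*

## Abstract

In a graphical one-sided market, each player receives one item and benefits from friends who hold adjacent items. Massand and Simon showed that symmetric markets have a 2-stable allocation. They expected a core stable allocation to exist as well and, failing that, asked for the largest coalition size against which stability is guaranteed. We determine this size for symmetric unweighted markets with uniform valuation: it is exactly five. More generally, if every member of a coalition must gain at least an integer $g\ge1$, it is exactly $4g+1$. For every fixed larger size, deciding whether a stable allocation exists is NP-complete. For the same class of markets, we show that deciding whether the core is non-empty is $\Sigma_2^p$-complete, and that the best additive approximation of the core that can be guaranteed is linear in the number of players.

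## 1 Introduction

People who are assigned houses, offices or seats often care about who is placed next to them. Massand and Simon [2019] model this by adding two graphs to the housing market of Shapley and Scarf [1974]. One records friendships between players, and the other records which items are adjacent. When friendships are symmetric, an exchange that benefits both of its participants increases a potential function, so a 2-stable allocation exists. Their paper closes with the belief that some allocation resists every coalition. Should this be false, it asks for the maximum $c$ for which $c$-stable allocations exist.

We answer this question for the most basic form of the model. Friendships are symmetric and unweighted, and all items have the same intrinsic value, so a player simply counts the friends next to it. We call such markets *plain*. Every plain market has a 5-stable allocation, which can be found in polynomial time, but some plain market has no 6-stable allocation. This is the first case of an exact trade-off. If players move only for a gain of at least $g$ friends, coalitions of size up to $4g+1$ can always be resisted, and coalitions of size up to $4g+2$ cannot. Existence becomes NP-complete at the same point. For coalitions of unrestricted size and $g=1$, it is $\Sigma_2^p$-complete. There are also plain markets in which every allocation is blocked by a coalition whose members each gain a constant fraction of all players as adjacent friends.

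The main difficulty is that a plain market offers no direct way to tie a player to an item. A counterexample must provide a small blocking coalition even for allocations that ignore the intended layout. Our main technical result shows that two unweighted graphs can enforce any prescribed partition of the players and items, with polynomial overhead.

The closest earlier work is by Ishizuka [2023], who adds exchange costs to the model. These may be negative, so that a player can be paid for moving. In that extension he obtains an instance with no 6-stable allocation. He also proves that verifying stability is coNP-complete without exchange costs. His counterexample relies on the costs and on player-specific valuations, and it has no matching existence result at size five. Representing one strategic move by an exchange between two players, as we do below, is an idea present in his reduction and in that of Massand and Simon.

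Plain markets are the seat arrangement problems of Bodlaender et al. [2020] with symmetric binary preferences. That paper, Ceylan et al. [2023] and Berriaud et al. [2023] study stability against pairs. Chen et al. [2021] prove hardness for coalitional exchanges in matching problems with ordinal preferences. Woeginger [2013] shows that core existence is $\Sigma_2^p$-complete in additive hedonic games, where a coalition deviates by forming a new group.

Thresholds on coalition size have also been studied in strategic games. Coordination games on graphs always have 2-equilibria and need not have 3-equilibria [Apt et al., 2017]. Unweighted max $k$-cut games have equilibria that resist five players [Carosi et al., 2019], a bound later raised to seven [Mocenni et al., 2020]. Our existence proof follows the approach of this literature, comparing the gains of a coalition with the change in a potential. The bound itself comes from the cycle structure of the permutation that the coalition applies to its items.

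## 2 The Model

A *market* consists of a player graph $G=(N,\tau)$, an item graph $H=(A,\lambda)$ with $|A|=|N|=n$, and a valuation $v_i:A\to\mathbb Z_{\ge0}$ for each player $i$. Throughout, both graphs are simple, undirected and unweighted. Neighbours in $G$ are *friends*. An *allocation* is a bijection $\pi:N\to A$. Player $i$ *sees* player $j$ if $\pi(i)$ and $\pi(j)$ are adjacent in $H$. The utility of $i$ is
$$u_i(\pi)=v_i(\pi(i))+|\{j: j\text{ is a friend of }i\text{ and }i\text{ sees }j\}|.$$
The market is *plain* if the valuation is uniform. We then take $v_i\equiv0$.

A *deviation* replaces $\pi$ by a different allocation $\pi'$. Its *coalition* is $X=\{i:\pi'(i)\ne\pi(i)\}$, and its *size* is $|X|$. Thus the members of $X$ redistribute their own items, and all other players keep theirs.

For an integer $g\ge1$, a deviation is *$g$-blocking* if $u_i(\pi')\ge u_i(\pi)+g$ for all $i\in X$. An allocation is *$(c,g)$-stable* if it has no $g$-blocking deviation of size at most $c$. Since utilities are integers, *$c$-stable* means $(c,1)$-stable, and *core stable* means $(\infty,1)$-stable.

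We also use an auxiliary model. A *partitioned market* is a market in which all players have the same valuation $q$, together with a partition of the players and items into *blocks* $(N_1,A_1),\dots,(N_b,A_b)$, where $|N_t|=|A_t|$. Only allocations with $\pi(N_t)=A_t$ for all $t$ are allowed, both as outcomes and as results of deviations. The market is *$s$-bounded* if it has at most $s$ players and $q(a)\le s$ for every item $a$.

## 3 Stability Against Small Coalitions

Let $\Phi(\pi)$ be $\sum_i v_i(\pi(i))$ plus the number of unordered pairs of friends who see each other. This is half the potential function of Massand and Simon. We show that it also controls coalitions with more than two members.

**Theorem 1.** *In a symmetric unweighted market with integer valuations, every $g$-blocking deviation of size at most $4g+1$ increases $\Phi$. Hence a $(4g+1,g)$-stable allocation exists.*

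*Proof.* Let the deviation lead from $\pi$ to $\pi'$ and have coalition $X$ of size $k$. Let $\delta$ be the change in the number of pairs of friends inside $X$ who see each other. Such pairs are counted once in $\Phi$ and twice in the total utility of $X$. Every other term that changes is counted once in each. Therefore
$$\Phi(\pi')-\Phi(\pi)=\sum_{i\in X}\bigl(u_i(\pi')-u_i(\pi)\bigr)-\delta\ \ge\ kg-\delta .$$
It suffices to show that $\delta<kg$.

Write $\pi'(i)=\pi(\mu(i))$, where $\mu$ is a permutation of $X$ without fixed points. For an unordered pair $P\subseteq X$, let $h(P)=1$ if its members see each other in $\pi$, and let $h(P)=0$ otherwise. They see each other in $\pi'$ exactly when $h(\mu(P))=1$. So $\delta$ is at most the number of pairs with $h(P)=0$ and $h(\mu(P))=1$.

An orbit of length $\ell$ under the action of $\mu$ on pairs contains at most $\lfloor\ell/2\rfloor$ such pairs. Hence
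$$\delta\le k(k-1)/4,$$
and the inequality is strict if some orbit has odd length.

If $k\le4g$, this already gives $\delta<kg$. If $k=4g+1$, then $k$ is odd, so $\mu$ has a cycle of odd length $r\ge3$. A pair within this cycle has an orbit whose length divides $r$ and is therefore odd. Thus $\delta<k(k-1)/4=kg$. ∎

**Corollary 1.** *Every plain market has a 5-stable allocation, and one can be computed in polynomial time.*

*Proof.* Here $\Phi$ is an integer between $0$ and $|\tau|$. A blocking deviation of size at most five can be found by enumeration, and at most $|\tau|$ of them can be carried out in succession. ∎

## 4 Stability Against Larger Coalitions

We now show that Theorem 1 is best possible for every $g$. The following result allows us to work with partitioned markets.

**Theorem 2.** *From an $s$-bounded partitioned market $M$ with $b$ blocks, one can construct in time polynomial in $s$ a plain market $M^*$ with $O(b^7s)$ players that has the following property. For all $1\le g\le s$ and all $c\ge\max(4,2g)$, including $c=\infty$, the market $M^*$ has a $(c,g)$-stable allocation if and only if $M$ does.*

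*Proof sketch.* We add two large cliques of players and two large cliques of items. Adjacency to these cliques, together with the common valuation, can enforce one bit of every player's block index. This halves the number of blocks and multiplies the size by a constant. Once a single block remains, a last pair of cliques is used to remove the valuation. The main concern in that step is an allocation that mixes the two player cliques evenly. We give most of their members exactly opposite interests, so that $g$ simultaneous swaps block such an allocation. The full proof is in the Appendix. ∎

The partitioned markets that we need encode a game in which a choice affects only the payoffs of others. A *donation game* is a directed graph $\Gamma=(V,E)$ with no loops and at most one arc between any two vertices, counting both directions. Each arc has a label in $\{0,1\}$. Under an *assignment* $\alpha:V\to\{0,1\}$, an arc $(x,y)$ is *paid* if its label equals $\alpha(x)$, and *unpaid* otherwise. The payoff of a vertex is the number of paid arcs entering it.

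If all vertices in a set $S$ flip their values, the *gain* of $y\in S$ is the number of unpaid arcs from $S$ to $y$ minus the number of paid arcs from $S$ to $y$. A non-empty set is *$g$-improving* if all its members have gain at least $g$. This depends only on the arcs inside the set. An assignment is *$(k,g)$-stable* if no set of at most $k$ vertices is $g$-improving.

**Lemma 1.** *For every donation game $\Gamma$, there is a partitioned market $M(\Gamma)$ with $2|V|+2|E|$ players and $q\equiv0$ whose $(c,g)$-stable allocations correspond to the $(\lfloor c/2\rfloor,g)$-stable assignments of $\Gamma$, for all $c$ and $g$.*

*Proof.* Each vertex $x$ has a block with players $x^0,x^1$ and items $\mathit{on}_x,\mathit{off}_x$. For every arc $(x,y)$ with label $\ell$, do the following.

- Make $x^\ell$ a friend of $y^0$ and $y^1$. Make $\mathit{on}_x$ adjacent to $\mathit{on}_y$ and $\mathit{off}_y$.
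- Add two blocks, each with one player and one item. These two players, the *compensators*, are friends of $x^\ell$ only. Their items are adjacent to $\mathit{off}_x$ only.

An assignment $\alpha$ corresponds to the allocation in which $x^{\alpha(x)}$ holds $\mathit{on}_x$ for each $x$.

If the arc $(x,y)$ is paid, then $x^\ell$ sees $y^0$ and $y^1$ but neither compensator. If it is unpaid, then $x^\ell$ sees both compensators. It then sees neither $y^0$ nor $y^1$, because there is no arc $(y,x)$. So the arc always contributes 2 to the utility of $x^\ell$, and it contributes 1 to each of $y^0,y^1$ exactly when it is paid.

The utility of each player $y^t$ is therefore the payoff of $y$ plus a constant. The allowed deviations are the flips of non-empty sets $S\subseteq V$, and they have size $2|S|$. ∎

**Example 1.** The game $\Gamma_0$ has eight vertices: $x_1,x_2,z_0,z_1$, and $y_{ij}$ for $i,j\in\{0,1\}$. For all $i,j,t\in\{0,1\}$ it has the following arcs.

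| Arc | $x_1\to y_{ij}$ | $x_2\to y_{ij}$ | $y_{ij}\to z_t$ | $z_t\to x_1$ | $z_t\to x_2$ |
|---|---|---|---|---|---|
| Label | $1-i$ | $1-j$ | $t$ | $0$ | $1$ |

Consider any assignment $\alpha$. Both arcs entering $y=y_{\alpha(x_1)\alpha(x_2)}$ are unpaid. The two arcs leaving $y$ have different labels, so one of them is unpaid, say the arc to $z$. Likewise, $z$ has an unpaid arc to $x_1$ or $x_2$. We obtain a directed triangle of unpaid arcs, and its vertices form a 1-improving set. Thus $\Gamma_0$ has no $(3,1)$-stable assignment.

Applying Lemma 1 and Theorem 2 to this example gives the counterpart of Corollary 1.

**Corollary 2.** *Some plain market has no 6-stable allocation. Hence five is the largest $c$ for which every plain market has a $c$-stable allocation.*

For general $g$, we replace the triangle by a regular tournament and use one tournament for each clause of a formula. In a *$k$-CNF formula*, every clause has exactly $k$ distinct variables. A formula has *girth greater than $R$* if every cycle in its variable–clause incidence graph contains more than $R$ variables. Hardness at large girth is a known phenomenon [Kun, 2013]. The Appendix gives a short proof of the form that we need.

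**Lemma 2.** *Fix $k\ge3$ and $R\ge2$. There are unsatisfiable $k$-CNF formulas of girth greater than $R$, and deciding satisfiability of $k$-CNF formulas of girth greater than $R$ is NP-hard.*

**Theorem 3.** *Fix integers $g\ge1$ and $c\ge4g+2$. Some plain market has no $(c,g)$-stable allocation, and deciding whether a plain market has one is NP-complete.*

*Proof.* Since $c$ is fixed, stability can be checked in polynomial time, so the problem is in NP.

Let $k=2g+1$ and $R=\lfloor c/2\rfloor\ge k$. Let $\varphi$ be a $k$-CNF formula of girth greater than $R$. We define a donation game on its variables. For each clause, arrange its variables cyclically and draw an arc from each variable to the next $g$ variables. Label the arcs leaving $x$ with the value of $x$ that satisfies this clause. Two clauses share at most one variable, so there is at most one arc between any two vertices. We claim that an assignment $\alpha$ is $(R,g)$-stable if and only if it satisfies $\varphi$.

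Suppose that $\alpha$ falsifies a clause. The only arcs among the variables of this clause are its own. All are unpaid, and $g$ of them enter each variable. So these $k$ variables form a $g$-improving set.

Now suppose that $\alpha$ satisfies $\varphi$, and let $1\le|S|\le R$. For each clause $K$ that meets $S$, let $t_K$ be the number of its variables in $S$. The incidence graph between $S$ and these clauses is a forest, so
$$\sum_K(t_K-1)\le|S|-1 .$$
Clause $K$ contributes at most $g(t_K-1)$ unpaid arcs inside $S$:

- If $t_K\le2g$, it has only $t_K(t_K-1)/2\le g(t_K-1)$ arcs inside $S$.
- If $t_K=k$, it has $gk$ arcs, and the $g$ arcs leaving a variable that satisfies $K$ are paid.

Thus $S$ contains at most $g(|S|-1)$ unpaid arcs. A $g$-improving set needs at least $g|S|$, which proves the claim.

Apply Lemma 1, and then Theorem 2 with $s$ equal to the larger of $g$ and the number of players. In polynomial time we obtain a plain market that has a $(c,g)$-stable allocation exactly when $\varphi$ is satisfiable. Both assertions now follow from Lemma 2. ∎

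## 5 Core Stability

Without a bound on the coalition size, the existence problem moves to the second level of the polynomial hierarchy. We first turn Example 1 into a gadget that fixes the value of a vertex.

To *freeze* a vertex $w$ of a donation game, take a fresh copy of $\Gamma_0$, delete the arc $y_{00}\to z_1$, and identify $y_{00}$ with $w$. The other seven vertices of the copy are *private* and receive no further incident arcs.

**Lemma 3.** *Let $w$ be frozen. If $\alpha(w)=1$, there is a 1-improving set. If $\alpha(w)=0$, the private vertices can be assigned so that none of them belongs to a 1-improving set, whatever the rest of the assignment is.*

*Proof.* If $\alpha(w)=1$, the arc $w\to z_0$ is unpaid. Every $y_{ij}$ then has an unpaid arc to some $z_t$, and the argument of Example 1 applies.

If $\alpha(w)=0$, assign 1 to $y_{01}$ and $z_1$, and 0 to the other private vertices. Let $S$ be 1-improving. Each of its members has an unpaid arc entering from $S$. In particular, $y_{11}\notin S$.

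If $x_1\in S$, following unpaid arcs backwards gives $z_1\in S$ and then $y_{10}\in S$. But $y_{10}$ has only two entering arcs, and the one from $x_1$ is paid, so its gain is at most 0. Similarly, $x_2\in S$ forces $z_0\in S$ and then $y_{01}\in S$, whose arc from $x_2$ is paid. Hence $x_1,x_2\notin S$, and so no private $y_{ij}$ is in $S$. The only remaining arc that could enter $z_0$ or $z_1$ from $S$ is $w\to z_0$, which is paid. Thus $z_0,z_1\notin S$. ∎

**Theorem 4.** *Deciding whether a plain market has a core stable allocation is $\Sigma_2^p$-complete.*

*Proof.* The problem asks whether there exists an allocation for which all deviations fail to block, so it is in $\Sigma_2^p$. By Lemma 1 and Theorem 2, it suffices to prove hardness for the existence of an $(\infty,1)$-stable assignment in a donation game.

Given a CNF formula $\varphi(\mathbf a,\mathbf b)$ with clauses $K_1,\dots,K_h$, it is $\Sigma_2^p$-complete to decide whether some value of $\mathbf a$ makes $\varphi(\mathbf a,\cdot)$ unsatisfiable [Stockmeyer, 1976]. Our game has the following *main* vertices:

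- an unfrozen vertex $a_i$ for each variable of $\mathbf a$;
- a frozen vertex $[L]$ for each literal $L$ over $\mathbf a$ or $\mathbf b$;
- frozen vertices $K_1,\dots,K_h$ and $r_0,r_1,\dots,r_h$.

Call an arc leaving a frozen vertex *positive* if its label is 1, and *negative* if its label is 0. When the frozen vertices have value 0, positive arcs are unpaid and negative arcs are paid. The arcs between main vertices are as follows.

- There is a path $r_0\to r_1\to\dots\to r_h$ of positive arcs.
- There are positive arcs from $r_h$ to every $a_i$, $[b_j]$ and $[\neg b_j]$.
- There are arcs $a_i\to[a_i]$ with label 0 and $a_i\to[\neg a_i]$ with label 1. The unpaid one leads to the true literal.
- There is a negative arc $[b_j]\to[\neg b_j]$ for each $j$.
- There is a positive arc $[L]\to K_t$ whenever $L$ occurs in $K_t$.
- There are positive arcs from $K_1,\dots,K_h$ to $r_0$, and negative arcs from $r_2,\dots,r_h$ to $r_0$.

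Let $\alpha$ give value 0 to all frozen vertices. We claim that some set of main vertices is 1-improving if and only if $\varphi(\alpha(\mathbf a),\cdot)$ is satisfiable.

Given a satisfying value of $\mathbf b$, take all main vertices except those of false literals. The gain of $r_0$ is $h-(h-1)=1$. Every other member has an unpaid arc, and no paid arc, entering from the set. So the set is 1-improving.

Conversely, a 1-improving set $S$ of main vertices contains a directed cycle of unpaid arcs. Every such cycle passes through all of $r_0,\dots,r_h$. Since $r_0$ then receives $h-1$ paid arcs from $S$, all $h$ clause vertices belong to $S$. So every clause has a literal whose vertex is in $S$. The literals over $\mathbf a$ represented in $S$ are true under $\alpha$. Moreover, $S$ cannot contain both $[b_j]$ and $[\neg b_j]$, since the latter would have gain 0. These literals therefore extend to a satisfying assignment, proving the claim.

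By Lemma 3, a stable assignment $\alpha$ gives value 0 to all frozen vertices, so $\varphi(\alpha(\mathbf a),\cdot)$ is unsatisfiable. Conversely, take a value of $\mathbf a$ for which $\varphi(\mathbf a,\cdot)$ is unsatisfiable. Give value 0 to the frozen vertices and assign the private vertices as in Lemma 3. By that lemma and the claim, the resulting assignment is stable. ∎

One might still hope for an allocation from which coalitions can gain only a little. The next result rules this out.

**Theorem 5.** *Every plain market with $n\ge2$ players has an allocation such that, in every deviation, some member of the coalition gains less than $(n-1)/4$. On the other hand, there is a constant $\varepsilon>0$ and there are arbitrarily large plain markets in which every allocation has a deviation whose members all gain at least $\varepsilon n$.*

*Proof.* The first statement is Theorem 1 with $g=\lceil(n-1)/4\rceil$.

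For the second, fix $g$ and replace every player and item of $M(\Gamma_0)$ by $2g$ copies in the same block. In both graphs, two copies are adjacent exactly when their originals are. The resulting partitioned market has $O(g)$ players and a constant number of blocks. As in Lemma 1, an arc $(x,y)$ with label $\ell$ always contributes $4g$ to each copy of $x^\ell$. To each player in the block of $y$, it contributes the number of copies of $x^\ell$ that hold a copy of $\mathit{on}_x$.

Consider any allocation. For each vertex $x$, choose $\alpha(x)$ so that at least $g$ copies of $x^{\alpha(x)}$ hold copies of $\mathit{on}_x$. Then at least $g$ copies of $x^{1-\alpha(x)}$ hold copies of $\mathit{off}_x$. Example 1 gives a directed triangle that is unpaid under $\alpha$. At each of its three vertices, swap $g$ players of the first kind with $g$ players of the second kind. Every moving player gains exactly $g$.

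Thus no allocation is $(\infty,g)$-stable. Theorem 2 gives a plain market with $O(g)$ players and the same property. Its size tends to infinity with $g$, since a gain of $g$ requires more than $g$ players. ∎

## 6 Conclusions

For symmetric unweighted markets with uniform valuation, the potential function of Massand and Simon gives the best possible guarantee. It yields stability against coalitions of up to $4g+1$ players who each require a gain of $g$, and with one more player stability may be impossible. The same threshold holds when arbitrary integer valuations are allowed, since Theorem 1 covers them.

For arbitrary symmetric weights, our results show that the largest guaranteed coalition size is at most five, but we have not determined it here. Our counterexamples are also very large, and both of their graphs are dense. It would be interesting to know the threshold for plain markets whose player graph or item graph has bounded degree.

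## Appendix

### Proof of Theorem 2

We use the following observation repeatedly. Take a set of players and the items that they hold. Divide both into $k$ *classes*, with equally many players and items in each class. A player is *misplaced* if it holds an item of another class.

For each misplaced player, draw an arc from the class of its item to its own class. Every class has equal in-degree and out-degree. So if anyone is misplaced, there is a simple directed cycle. Passing items along it gives a deviation of at most $k$ misplaced players, each of whom receives an item of its own class. We call this deviation a *correction*.

In both lemmas below, the players and items of the given market are called *old*. All edges among them are kept, and the only edges added are those listed.

**Lemma 4.** *From an $s$-bounded partitioned market $M$ with $b\ge2$ blocks, one can construct an $81s$-bounded partitioned market $M'$ with $\lceil b/2\rceil$ blocks such that, for all $g\le s$ and $c\ge4$, $M'$ has a $(c,g)$-stable allocation if and only if $M$ does.*

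*Proof.* Group the blocks into pairs, with possibly one left over. In each pair, call one block *low* and the other *high*. A leftover block is low. Players and items inherit these names.

Add two cliques $Z_1,Z_2$ of $40s$ players each, and two cliques $C_1,C_2$ of $40s$ items each. We call $C_1$ and $C_2$ *rooms*. Every high player is a friend of all new players, and every high item is adjacent to all new items. The new valuation is $q(a)+35s$ for a low item $a$, $q(a)$ for a high item $a$, and $30s$ for a room item. Merge each pair of blocks, and put all new players and items into the first merged block. This defines $M'$.

For an allocation of $M'$, let $z_{jk}$ be the number of players of $Z_j$ in $C_k$. There are at most $s$ old players and $s$ old items, so each row and column of $(z_{jk})$ has sum between $39s$ and $40s$. In every allocation, each utility is within $2s$ of the corresponding entry below.

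| | Low item | Item of $C_k$ | High item |
|---|---|---|---|
| Low player | $35s$ | $30s$ | $0$ |
| High player | $35s$ | $70s$ | $80s$ |
| Player of $Z_j$ | $35s$ | $30s+z_{jk}$ | $40s$ |

Indeed, on an old item, $q$ adds at most $s$, and the number of friends seen is within $s$ of $0$, $40s$ or $80s$, as appropriate. In $C_k$, a low player sees at most $s$ friends, and a high player sees between $39s$ and $41s$. A player of $Z_j$ in $C_k$ sees $z_{jk}-1$ members of its clique in that room, at most $s$ others on old items, and at most $s$ old players.

Let $\pi'$ be $(c,g)$-stable in $M'$. In each block, take the low players and items as one class and the high players and items as another. The classes of the new players depend on $\pi'$.

- *Case 1: all $z_{jk}\ge15s$.* Use the single class $(Z_1\cup Z_2,\,C_1\cup C_2)$. A new player's table entries are at least $45s$ in its own class and at most $40s$ elsewhere.
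- *Case 2: some $z_{jk}<15s$.* After renaming, $z_{12}<15s$. The row and column sums give $z_{11},z_{22}>24s$ and $z_{21}<16s$. Use the classes $(Z_1,C_1)$ and $(Z_2,C_2)$. A new player's entries exceed $54s$ in its own class and are at most $46s$ elsewhere.

In both cases, every player's entries in its own class exceed its other entries by at least $5s$. A correction moves only misplaced players, so it does not reduce any $z_{jk}$ that appears in an own-class entry. Every member of a correction therefore gains at least $5s-4s\ge g$. A block has at most four classes, so stability implies that nobody is misplaced.

Thus $\pi'$ restricts to an allowed allocation of $M$. For all allocations with this property, an old player's utility in $M'$ is its utility in $M$ plus a constant, namely $35s$ if it is low and $80s$ if it is high. Hence the restriction of $\pi'$ is $(c,g)$-stable.

Conversely, extend a $(c,g)$-stable allocation of $M$ by placing $Z_j$ in $C_j$. Every new player sees all its friends and has utility at least $69s$. It cannot gain on a room item, and an old item gives it at most $42s$. So only old players take part in a blocking deviation, and they exchange old items. By the table, a low player loses on a high item, and a high player loses on a low item. A $g$-blocking deviation is therefore allowed and $g$-blocking in $M$. Hence the extension is $(c,g)$-stable. ∎

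**Lemma 5.** *From an $s$-bounded partitioned market $M$ with one block, one can construct a plain market $M^*$ with at most $1017s$ players such that, for all $g\le s$ and $c\ge\max(4,2g)$, $M^*$ has a $(c,g)$-stable allocation if and only if $M$ does.*

*Proof.* Let $p=9s$ and $m=56p$. We add two layers.

First add a set $D$ of $8s$ players and a set $B$ of $8s$ items. Every old player is a friend of all of $D$. Every old item $a$ is adjacent to $7s+q(a)$ items of $B$, chosen arbitrarily. The players and items present so far are called *inner*. There are at most $p$ of each.

Next add two cliques $Z_1,Z_2$ of $m$ players each, and two cliques $C_1,C_2$ of $m$ items each, again called rooms. Number the items of each room from 1 to $m$, and fix $Y\subseteq Z_1$ with $|Y|=17p$. Add the following edges.

- Every inner player is a friend of all of $Z_2\cup Y$.
- Every item of $B$ is adjacent to the items numbered above $6p$ in both rooms.
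- Every old item is adjacent to the items numbered above $6p+2s$ in both rooms.

Room items numbered above $6p+2s$ are *central*. Each room has at most $7p$ other items. Set all valuations to zero. The resulting market $M^*$ has at most $113p=1017s$ players.

Let $\pi^*$ be $(c,g)$-stable in $M^*$, and let $z_{jk}$ be the number of players of $Z_j$ in $C_k$. All row and column sums of $(z_{jk})$ lie between $m-p$ and $m$. In particular,
$$|z_{12}-z_{21}|\le p. \tag{1}$$
Exchanging the two rooms is an automorphism of the item graph, so we may assume that $z_{11}\ge z_{12}$.

*Step 1: the two cliques are nearly separated.* Let $e$ be the number of players of $Z_1$ on inner items. A central item of $C_k$ is adjacent precisely to the rest of $C_k$ and to all inner items. So all central items have the same degree $d$.

On such an item, a player of $Z_1\setminus Y$ has utility $z_{1k}+e-1$. The friends of a player of $Z_2$ are exactly the other players outside $Z_1$, so its utility on such an item is $d-z_{1k}-e$.

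Suppose that $g$ players of $Z_1\setminus Y$ hold central items of $C_2$, and that $g$ players of $Z_2$ hold central items of $C_1$. Swapping these two groups raises $z_{11}$ by $g$ and lowers $z_{12}$ by $g$. Each of the $2g$ players gains $z_{11}-z_{12}+g\ge g$, contradicting stability.

Hence $z_{12}<g+17p+7p$ or $z_{21}<g+7p$. By (1), both are at most $26p$, and so $z_{11},z_{22}\ge29p$. A player of $Z_j$ in the other room $C_k$ has utility at most $z_{jk}+2p\le28p$. If both $z_{12}$ and $z_{21}$ were positive, two such players could swap and obtain at least $29p$ each. So one of these numbers is zero. Using (1) again,
$$z_{12},z_{21}\le p,\qquad z_{11},z_{22}\ge m-2p. \tag{2}$$

*Step 2: the inner players hold the inner items.* Use three classes: $(Z_1,C_1)$, $(Z_2,C_2)$, and the inner players and items. Suppose that there is a correction.

A member from $Z_j$ ends with utility at least $m-2p$, by (2). If it started in the other room, it had utility at most $3p$. Suppose that it started on an inner item. It has fewer than $m+p$ friends. By (2), at least $4p$ of them held one of the first $6p$ items of $C_j$ and were not seen. So it had utility at most $m-3p$.

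An inner member starts on a room item, whose degree is less than $m+p$. It ends on an inner item, where it sees everyone on a central item. Of its $m+17p$ friends in $Z_2\cup Y$, at most $14p$ hold non-central room items and at most $p$ hold inner items. Its new utility is therefore at least $m+2p$.

Every member gains at least $p\ge g$, contradicting stability. So nobody is misplaced.

*Step 3: the old players hold the old items.* With $Z_j$ filling $C_j$, an inner player sees a fixed number $\beta$ of friends in the rooms from any old item, and a fixed number $\beta+\gamma$ from any item of $B$. Here $2s\le\gamma\le4s$, since $B$ is adjacent to $2s$ additional items in each room and all occupants of $C_2$ are friends of the inner players. Deviations of inner players change neither $\beta$ nor $\gamma$.

If an old player holds an item of $B$, then some player of $D$ holds an old item. Swap them. The player of $D$ goes from utility at most $\beta+s$ to at least $\beta+2s$. The old player goes from at most $\beta+5s$ to at least $\beta+6s$, because its new item has at least $7s$ neighbours in $B$, of which at most $s$ are held by old players. Both gain at least $g$, a contradiction.

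Thus $\pi^*$ restricts to an allocation of $M$. Under this allocation and all deviations of old players, each old player's utility is its utility in $M$ plus $7s+\beta$. The restriction is therefore $(c,g)$-stable.

*The converse.* Extend a $(c,g)$-stable allocation of $M$ by placing $D$ on $B$ and $Z_j$ in $C_j$, with $Y$ on central items. Consider a $g$-blocking deviation of any size. The players of $Z_1$ already see all their friends, so they do not move.

Every player of $Z_2$ starts with utility at least $m-1$. Suppose that one moves to an inner item. After the deviation, at least $5p$ of the first $6p$ items of $C_2$ are held by $Z_2$. Its utility is then at most $(m-1+p)-5p$, which is a loss. Hence $Z_2$ continues to fill $C_2$, and the inner players remain on inner items.

Both before and after the deviation, the utility of a player of $Z_2$ equals the degree of its item. The moving players of $Z_2$ thus have total gain zero, so there are none.

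The quantities $\beta$ and $\gamma$ of Step 3 are therefore unchanged by the deviation. An old player starts with utility at least $\beta+7s$ and would have at most $\beta+5s$ on $B$. So the old players remain on old items, and $D$ remains on $B$. The utility of a player of $D$ is then $\beta+\gamma$ plus the number of old items adjacent to its item. The moving players of $D$ also have total gain zero, so there are none.

The deviation consequently involves only old players and is $g$-blocking in $M$. Hence the extension is $(c,g)$-stable. ∎

To prove Theorem 2, apply Lemma 4 a total of $\lceil\log_2b\rceil$ times and then apply Lemma 5. The resulting plain market has at most
$$1017\cdot81^{\lceil\log_2b\rceil}\,s=O(b^7s)$$
players. Since $b\le s$, the construction takes time polynomial in $s$. ∎

### Proof of Lemma 2

Erdős and Hajnal [1966] proved that for all $k\ge2$, $R$ and $\chi$, there is a finite $k$-uniform hypergraph of girth greater than $R$ and chromatic number greater than $\chi$. Take $\chi=k2^k$. Some non-empty induced subhypergraph has minimum degree at least $\chi$, since otherwise a greedy colouring would use at most $\chi$ colours. If it has $\nu$ vertices, it has at least $2^k\nu$ edges.

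Turn each of its edges into a clause by choosing signs independently and uniformly at random. The expected number of satisfying assignments is at most
$$2^\nu(1-2^{-k})^{2^k\nu}\le(2/\mathrm e)^\nu<1 .$$
So some choice of signs gives an unsatisfiable $k$-CNF formula of girth greater than $R$.

For hardness, we pad clauses with forced literals, as in Kratochvíl et al. [1993]. Take a minimally unsatisfiable subformula of the formula just obtained, delete one clause, and call the result $\psi$. Let $\omega$ be a literal of the deleted clause. Then $\psi$ is satisfiable, and $\omega$ is false in every assignment that satisfies $\psi$. The size of $\psi$ depends only on $k$ and $R$.

Given a 3-SAT instance, replace each occurrence of each variable by a new copy. Join the copies of a variable in a cycle of implications, inserting fresh variables so that there are $R+1$ implications from each copy to the next. This preserves satisfiability. Each copy occurs in only one original clause, so every cycle of the incidence graph traverses a whole chain of $R+1$ implications. The girth is therefore greater than $R$.

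Finally, extend every clause to length $k$. For each missing literal, add a fresh copy of $\psi$ to the formula and insert its literal $\omega$ into the clause. The new formula is satisfiable exactly when the old one is. Each copy of $\psi$ is attached to the rest of the incidence graph by a single edge, so the girth remains greater than $R$. ∎
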